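# Can a change of variable protect geometric ergodicity from floating-point roundoff?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric ergodicity does not depend on the coordinates in which a Markov chain is stored, but its robustness to roundoff errors of small relative norm does. We ask whether robust coordinates always exist. Consider a chain of Metropolis–Hastings type on $\mathbf R^d$, with a bounded, continuous, positive density of accepted moves and a continuous drift function. We show that robust coordinates exist if $d=1$, and in every dimension if the roundoff function is idempotent, even at relative error $1/2$. For general roundoff functions and $d\ge2$ there is a topological obstruction. Every geometrically ergodic Gaussian random walk Metropolis algorithm whose log target has bounded gradient has robust coordinates, but this fails if the gradient is allowed to grow, however slowly. For one such algorithm with a smooth target, in every coordinate system and at every precision, some roundoff function leaves the chain with no stationary distribution.

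## 1. Introduction.

A Markov chain with kernel $P$ and stationary distribution $\pi$ is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)\rho^n$ for all $x$ and $n$, with $\rho<1$ and $M$ finite. This is usually verified through an inequality

$$PV\le \lambda V+b\,\mathbf 1_C,\qquad 0<\lambda<1,\quad b<\infty. \tag{1}$$

By a *drift function* we shall mean a continuous $V:\mathbf R^d\to[1,\infty)$ satisfying (1) with $C$ compact.

Roberts, Rosenthal and Schwartz (1998) modelled computer error by a measurable roundoff function $h$, applied after every step, so that $P$ becomes

$$P_h(x,A)=P(x,h^{-1}(A)). \tag{2}$$

They treated bounded errors. Breyer, Roberts and Rosenthal (2001) treated floating-point errors, for which

$$|h(y)-y|\le\delta|y|, \tag{3}$$

where $|\cdot|$ is the Euclidean norm. We then say that $h$ has *precision* $\delta$. They showed that (1) survives for small $\delta$ if

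$$|\nabla\log V(y)|\le K/|y|. \tag{4}$$

This condition is restrictive, and their example of a chain which is not robust is the ordinary random walk Metropolis algorithm for a Gaussian target.

The same authors observed that, on the real line, the substitution $y=e^x$ turns one error model into the other. Robustness therefore depends on the coordinates, which raises a question. *Is the failure of a geometrically ergodic chain in floating-point arithmetic always the fault of its coordinates?*

To make this precise, call any continuous injection $\varphi:\mathbf R^d\to\mathbf R^d$ a *change of variable*. By invariance of domain, it is a homeomorphism onto an open set $\Omega$. Suppose we store $\varphi(X_n)$ and round it by some $h:\Omega\to\Omega$. In the original variables the resulting kernel is

$$P_g,\qquad\text{where } g=\varphi^{-1}\circ h\circ\varphi .$$

We say that $\varphi$ *stabilises* $P$ if, for some $\delta>0$, the kernel $P_g$ is geometrically ergodic for every $h$ of precision $\delta$.

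We consider kernels of the form

$$P(x,dy)=r(x)\,\delta_x(dy)+p(x,y)\,dy,\qquad p\text{ bounded, continuous and positive.} \tag{5}$$

These include all Metropolis–Hastings algorithms with a continuous positive target density and a bounded, continuous, positive proposal density. A *Gaussian random walk Metropolis algorithm* will mean one with a continuous positive target density $\pi$ and $N(0,I)$ increments. Other nonsingular covariances reduce to this by a linear map.

The answer turns on the shape of spheres. A bounded number of errors of type (3) can carry a point anywhere on its sphere about the origin, however large the sphere, provided the sphere is connected. So there is no difficulty when $d=1$ (Section 2). In higher dimensions, Section 3 shows that a kernel (5) with a drift function can always be protected against *idempotent* roundoff, meaning $h\circ h=h$. Section 4 protects it against all roundoff when the drift function tends to infinity and has no arbitrarily deep wells. This covers every geometrically ergodic Gaussian random walk Metropolis algorithm with $\log\pi$ uniformly continuous. Section 5 shows that the general answer is no, and that among growth conditions on $\nabla\log\pi$, boundedness is the exact threshold. Section 6 gives two examples.

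Later perturbation theory, such as Ferré, Hervé and Ledoux (2013) and Rudolf and Schweizer (2018), gives conditions under which a given approximation inherits the properties of $P$. It does not consider the choice of coordinates. Johnson and Geyer (2012) use changes of variable to obtain geometric ergodicity, but they run a new algorithm on the transformed target, whereas our exact chain stays the same.

The closest analogue we know is deterministic. Grüne, Sontag and Wirth (1999) turn asymptotic stability of differential equations into exponential stability, in dimensions other than 4 and 5, by mapping the level sets of a Lyapunov function onto spheres. The level sets of a drift function need not be spheres, or even connected. We get around this by confining the topological difficulties to sets of very small measure, in the spirit of Oxtoby and Ulam (1941).

**Remark.** Like Breyer et al., we ignore overflow and underflow, and we do not estimate the change in the stationary distribution. Our positive results are existence statements, and the maps constructed in Sections 3 and 4 are not meant for practical use.

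## 2. Drift conditions in new coordinates.

We write $Q(x,dy)=p(x,y)\,dy$, write $B(y,s)$ for a closed ball, and write vol for Lebesgue measure. All diffeomorphisms are $C^\infty$ and map $\mathbf R^d$ onto itself. We use two standard facts.

**(F1)** Suppose (1) holds for a finite measurable $V\ge1$ which is bounded on $C$. Suppose also that $P(x,\cdot)\ge\epsilon\nu$ for $x\in C$, where $\epsilon>0$ and $\nu$ is a probability measure on $C$. Then $P$ is geometrically ergodic, with $M$ a multiple of $V$ (Baxendale, 2005, Theorem 1.1).

**(F2)** If $P$ is geometrically ergodic, then (1) holds for a small set $C$ and some $V\ge1$ which is finite almost everywhere under the stationary distribution (Meyn and Tweedie, 1993, Theorem 15.0.1).

Here $C$ is *small* if $P^n(x,\cdot)\ge\epsilon\nu$ on $C$, for some $n$, some $\epsilon>0$ and some probability measure $\nu$. If the increments of the chain are tight uniformly in $x$, then $P^n(x,A)\to0$ as $|x|\to\infty$ for bounded $A$, so small sets are bounded.

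Part (b) of the next lemma is the argument of Breyer et al.

**Lemma 1.** *Let $P$ satisfy (5), let $\varphi$ be a diffeomorphism, and let $h$ have precision $\delta<1$.*

*(a) Let $V\ge1$ be continuous, with $P_gV$ finite everywhere. Suppose $P_gV\le\lambda V+b\mathbf 1_C$ on a measurable set $\mathcal X_0$ containing the range of $g$, with $\lambda<1$ and $C$ compact. Then $P_g$ is geometrically ergodic.*

*(b) Let $W$ be a drift function with constant $\lambda$ such that $W\circ\varphi^{-1}$ satisfies (4). Then $P_g$ is geometrically ergodic whenever $\lambda e^{K\delta/(1-\delta)}<1$. In particular, $\varphi$ stabilises $P$.*

**Proof.** (a) Enlarge $C$ to contain the bounded set $g(B(0,1))$. Let $\nu$ be the image under $g$ of the uniform distribution on $B(0,1)$. By (5), $P_g(x,\cdot)\ge\epsilon\nu$ on $C$ for some $\epsilon>0$, so (F1) applies on $\mathcal X_0$. The chain enters $\mathcal X_0$ in one step and $P_gV<\infty$, which extends the conclusion to all starting points.

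(b) Integrating (4) along the segment from $y$ to $h(y)$ gives $W\circ g\le e^{K\delta/(1-\delta)}W$. Since $P_gW=P(W\circ g)$, part (a) applies. ∎

**Proposition 2.** *Let $d=1$, and let $P$ satisfy (5) and have a drift function. Then there is a diffeomorphism $\varphi$ such that $P_g$ is geometrically ergodic for every $h$ of precision $1/2$.*

**Proof.** Let $V$ satisfy (1), and take $\epsilon>0$ with $\lambda e^{2\epsilon}<1$. Choose a smooth $w$ with $\log V\le w\le\log V+\epsilon$. Then $e^w$ is a drift function with constant $\lambda e^\epsilon$. Put

$$\varphi(x)=\sinh\Big(\epsilon^{-1}\int_0^x\sqrt{1+w'(s)^2}\,ds\Big).$$

Then $|(w\circ\varphi^{-1})'(y)|\le\epsilon/\sqrt{1+y^2}$, and Lemma 1(b) applies with $K=\epsilon$. ∎

## 3. Idempotent roundoff.

From now on $d\ge2$. We begin with a standard way of moving balls.

**Lemma 3.** *Let $G\subseteq\mathbf R^d$ be open and connected. Let $z_1,\dots,z_m\in G$ be distinct points with neighbourhoods $U_1,\dots,U_m$, and let $B_1,\dots,B_m\subset G$ be disjoint closed balls with centres $y_1,\dots,y_m$. Then some diffeomorphism $F$, equal to the identity outside a compact subset of $G$, has $F(z_i)=y_i$ and $F(U_i)\supseteq B_i$ for all $i$.*

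*Consequently, if $G$ is bounded and $U\subseteq G$ is open and nonempty, such an $F$ can make $\operatorname{vol}(G\setminus F(U))$ arbitrarily small.*

**Proof.** Compactly supported diffeomorphisms act transitively on a connected open set, as in the Homogeneity Lemma of Milnor (1965). Removing finitely many points does not disconnect $G$, so we may move the $z_i$ to the $y_i$ one at a time. Then expand radially about each $y_i$, within disjoint balls slightly larger than the $B_i$. For the last statement, take the $z_i$ in $U$, and use Vitali's covering theorem to choose balls $B_i$ filling nearly all of $G$. ∎

The next lemma produces coordinates in which most points sit near the centres of balls too large for a rounding error to leave.

**Lemma 4.** *Let $\varphi_0$ be a diffeomorphism. For $k\ge1$, let $A_k=\{k-1\le|\varphi_0|<k\}$ and let $\eta_k>0$. Then there are a diffeomorphism $\varphi$ and radii $0=t_0<t_1<\cdots$, with $t_{k+1}\ge2t_k$, such that*

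$$\varphi(A_k)=\{t_{k-1}\le|y|<t_k\}.$$

*Moreover, each $\varphi(A_k)$ contains finitely many disjoint balls $B_i=B(y_i,\frac34|y_i|)$, $y_i\neq0$, with cores $B_i'=B(y_i,\frac18|y_i|)$, such that*

*(i) each $\varphi^{-1}(B_i)$ has diameter at most $\eta_k$;*

*(ii) the sets $\varphi^{-1}(B_i')$ cover $A_k$, apart from a set of volume at most $\eta_k$.*

**Proof.** In $\{k-1<|\varphi_0|<k\}$, choose finitely many disjoint closed balls $U_i'$, of diameter less than $\eta_k$, covering all but volume $\eta_k$. Let $z_i$ be their centres. Enlarge them slightly to disjoint concentric open balls $U_i$ in the same set, still of diameter less than $\eta_k$.

Choose $t_k\ge2t_{k-1}$ so large that the annulus $G_k=\{t_{k-1}<|y|<t_k\}$ contains as many disjoint balls $B(y_i,\frac34|y_i|)$ as there are $U_i$. For instance, place the $y_i$ on a ray with $|y_{i+1}|=8|y_i|$. Let $R$ be a radial diffeomorphism taking the sphere of radius $k$ to that of radius $t_k$, for every $k$.

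Apply Lemma 3 in each $G_k$. This gives a diffeomorphism $F$, preserving every $G_k$ and fixing its boundary, such that $\varphi_1=F\circ R\circ\varphi_0$ satisfies $\varphi_1(z_i)=y_i$ and $\varphi_1(U_i)\supseteq B_i$.

Finally, let $H$ be a diffeomorphism supported in the $U_i$ which shrinks each $U_i'$ into the neighbourhood $\varphi_1^{-1}(B_i')$ of $z_i$. Then $\varphi=\varphi_1\circ H$ satisfies $\varphi^{-1}(B_i)\subseteq U_i$ and $\varphi^{-1}(B'_i)\supseteq U'_i$. ∎

**Proposition 5.** *Let $P$ satisfy (5), let $V\ge1$ be continuous, and let $\epsilon>0$. There is a diffeomorphism $\varphi$ such that $Q(V\circ g)\le QV+\epsilon$ for every $h$ of precision $1/2$.*

**Proof.** Apply Lemma 4 with $\varphi_0$ the identity. Choose $\eta_k$ so small that $V$ oscillates by at most $\epsilon/2$ on subsets of $A_k$ of diameter at most $\eta_k$, and so that

$$\sup p\;\sum_k\eta_k\max_{B(0,k+1)}V\le\epsilon/2 .$$

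If $y\in B_i'$, then $|h(y)-y_i|\le(\frac18+\frac9{16})|y_i|$, so $h(y)\in B_i$. Hence $V\circ g\le V+\epsilon/2$ on $A_k$, outside a set of volume at most $\eta_k$. On that exceptional set we still have $|g(z)|<k+1$, because $\frac32t_k<t_{k+1}$. Integrating against $p(x,\cdot)$ gives the result. ∎

Now $P_gV=r\cdot(V\circ g)+Q(V\circ g)$. If $h$ is idempotent, then the range of $g$ is its set of fixed points, and there $P_gV\le PV+\epsilon$. Taking $V$ to be a drift function and $\epsilon<1-\lambda$, and using Lemma 1(a) and Proposition 2, we arrive at

**Theorem 6.** *In any dimension, let $P$ satisfy (5) and have a drift function. Then there is a diffeomorphism $\varphi$ such that $P_g$ is geometrically ergodic for every idempotent $h$ of precision $1/2$.*

Rounding each coordinate to the nearest number of the form $0$ or $\pm2^n$ is idempotent and has precision $1/3$. So in suitable coordinates, geometric ergodicity survives with no mantissa bits at all.

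## 4. General roundoff.

A general $h$ moves the state even after a rejection. This can happen, for example, if every iteration converts the stored state to the original variables and back. Errors can then accumulate, and we look for coordinates in which (4) holds. The main step is to fill a given increasing family of domains, up to small volume, with nested topological balls.

**Lemma 7.** *Let $D_1\subseteq D_2\subseteq\cdots$ be bounded connected open sets containing $0$, with union $\mathbf R^d$, and let $0<\eta_k\le1$. Then there is a diffeomorphism $\varphi_0$ such that, for all $k\ge1$,*

$$\{|\varphi_0|\le k\}\subset D_k,\qquad \operatorname{vol}\big(D_k\setminus\{|\varphi_0|<k\}\big)\le\eta_k .$$

**Proof.** Let $O_k$ be the open ball of radius $k$ about $0$, and put $\overline O_0=\{0\}$. We construct $\psi=\varphi_0^{-1}$ in stages. Start with a radial diffeomorphism $\psi_0$ such that $\psi_0(\overline O_l)\subset D_l$ for all $l\geq1$.

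At stage $k\ge1$, put $K=\psi_{k-1}(\overline O_{k-1})$ and $U=\psi_{k-1}(O_k)$. Thus $U$ is a neighbourhood of $K$, and $0\in K\subset D_k$. Let $\Sigma$ be either the empty set, or a sphere $\partial O_j$ with

$$\overline O_j\subset D_k\quad\text{and}\quad K\not\subseteq\overline O_j . \tag{6}$$

In the second case the components of $D_k\setminus\Sigma$ are $O_j$ and $D_k\setminus\overline O_j$, the latter being connected because $d\ge2$. So in both cases every component of $D_k\setminus\Sigma$ meets $K$. It follows that every component of $D_k\setminus(\Sigma\cup K)$ has a boundary point in $K$, and hence meets $U$.

Apply Lemma 3 in finitely many of these components, chosen to carry nearly all of their total volume. We obtain a diffeomorphism $F_k$, supported in $D_k\setminus(\Sigma\cup K)$ and preserving each component, with $\operatorname{vol}(D_k\setminus F_k(U))\le\eta_k$. Put $\psi_k=F_k\circ\psi_{k-1}$.

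Then $\psi_k=\psi_{k-1}$ on $\overline O_{k-1}$. Since $F_k(D_l)=D_l$ for $l\ge k$, we still have $\psi_k(\overline O_l)\subset D_l$ for all $l\ge1$. The map $\psi$ which equals $\psi_k$ on $\overline O_k$ is therefore an injective local diffeomorphism, with the required inclusions and volume bounds.

It remains to choose the sets $\Sigma$ so that $\psi$ is onto. We treat $j=1,2,\dots$ in turn. First run stages with $\Sigma=\emptyset$ until (6) holds, at stage $k$ say. This eventually happens, because the volume of $K$ tends to infinity, and (6) then holds at all later stages. Choose $l\ge k$ with $\overline O_j\subset\psi_{k-1}(O_l)$, and use $\Sigma=\partial O_j$ at stages $k,\dots,l$. Each of $F_k,\dots,F_l$ maps $\overline O_j$ onto itself, so $\overline O_j\subset\psi_l(O_l)=\psi(O_l)$. ∎

We say that $V$ has *wells of bounded depth* if there is $\Lambda<\infty$ such that every $x$ can be joined to $0$ by a path on which $V\le\Lambda V(x)$.

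**Theorem 8.** *Let $P$ satisfy (5). Suppose it has a drift function $V$ which tends to infinity at infinity and has wells of bounded depth. Then there are a diffeomorphism $\varphi$ and a drift function $W$ such that $W\circ\varphi^{-1}$ satisfies (4). In particular, $\varphi$ stabilises $P$.*

**Proof.** Put $u=\log(V/V(0))$ and $a=\log\Lambda$, so that $u\ge-a$. Let $D_k$ be the component of $\{u<k\}$ containing $0$. These sets satisfy the hypotheses of Lemma 7, and

$$u(x)<k-a\quad\Longrightarrow\quad x\in D_k. \tag{7}$$

Take $\epsilon>0$ with $\lambda e^\epsilon+\epsilon<1$. Put $\eta_0=0$, and take $\eta_k\in(0,1]$ with

$$V(0)\sup p\;\sum_{k\ge1}(\eta_k+\eta_{k-1})e^{k+1}\le\epsilon .$$

Let $\varphi_0$ be given by Lemma 7. Apply Lemma 4 to $\varphi_0$, with tolerances at most $\eta_k$ and so small that $u$ oscillates by at most $\epsilon$ on each $\varphi^{-1}(B_i)$. Note that $u<k$ on $A_k$.

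Let $G$ be a smooth radial function which equals $1$ near $0$, increases from $k$ to $k+1$ across $t_k/2\le|y|\le t_k$, and is locally constant elsewhere. Using rescaled copies of one cutoff function, we may arrange that $|y||\nabla G(y)|$ is bounded. On $\varphi(A_k)$ we have $k\le G\le k+1$.

For a ball $B_i\subset\varphi(A_k)$, let $s_i$ be the maximum of $u$ on $\varphi^{-1}(B_i)$. Call the ball *good* if $s_i\ge k-1-a$. When $k=1$, every ball is good. When $k\geq2$, (7) shows that the preimages of the other balls lie in $D_{k-1}\setminus\{|\varphi_0|<k-1\}$, so their total volume is at most $\eta_{k-1}$.

Fix a smooth $\chi:\mathbf R^d\to[0,1]$ which equals $1$ on $B(0,\frac18)$ and is supported in $B(0,\frac34)$. Define

$$w(y)=G(y)-\sum_{B_i\text{ good}}\chi\Big(\frac{y-y_i}{|y_i|}\Big)\big(G(y)-s_i\big),\qquad W=V(0)\,e^{w\circ\varphi}.$$

On a good ball, $0\le G-s_i\le a+2$ and $|y|\le2|y_i|$. Hence $|y||\nabla w(y)|$ is bounded, which is (4).

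By construction, $W\ge V$ everywhere, and $W\le e^\epsilon V$ on the preimages of the good cores. The rest of $A_k$ has volume at most $\eta_k+\eta_{k-1}$, and there $W\le V(0)e^{k+1}$. Therefore

$$QW\le e^\epsilon QV+\epsilon .$$

In particular $PW$ is bounded on $C$. Outside $C$, (1) gives $0\le QV\le(\lambda-r)V\le(\lambda-r)W$, so

$$PW\le rW+e^\epsilon(\lambda-r)W+\epsilon\le(\lambda e^\epsilon+\epsilon)W .$$

Thus $W$ is a drift function, and Lemma 1(b) completes the proof. ∎

For random walk Metropolis algorithms, the hypothesis on $V$ can be replaced by one on the target.

**Theorem 9.** *If a Gaussian random walk Metropolis algorithm is geometrically ergodic and $\log\pi$ is uniformly continuous, then it is stabilised by a diffeomorphism.*

**Proof.** Let $q$ be the standard normal density, so that $p(x,y)=q(y-x)\min\{1,\pi(y)/\pi(x)\}$. Below, $c$ denotes positive constants which do not depend on the points involved.

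Since $\log\pi$ has bounded oscillation on balls of radius $2$, we have $p(x,z)\ge c$ for $|z-x|\le2$. In particular $\sup r<1$. By Jensen's inequality, the average of $q(y-z)$ over $z\in B(\bar x,1)$ is at least $e^{-1/2}q(y-\bar x)$. The acceptance probabilities from $z$ and from $\bar x$ are comparable, so

$$c\,p(\bar x,y)\le\int p(x,z)\,p(z,y)\,dz\qquad\text{whenever }|x-\bar x|\le1. \tag{8}$$

Take $V_0$ and $C$ from (F2). Then $C$ is bounded, $V_0$ is finite almost everywhere, and $PV_0\le(1+b)V_0$. Increase $\lambda$ if necessary so that $\sup r<\lambda<1$. Put $f=QV_0$. By (8),

$$c\,f(\bar x)\le V_0(x)\qquad\text{whenever }|x-\bar x|\le1 .$$

So $f$ is finite, and (8) and dominated convergence show that $f$ and $r$ are continuous. For $|x-\bar x|\le1$, we also obtain

$$f(x)\ge c\int_{B(x,1)\cap B(\bar x,1)}V_0(z)\,dz\ge c\,f(\bar x).$$

Let $V_1=f/(\lambda-r)$. Then $V_1\ge1$, and $V_1\le V_0$ outside $C$ by (1). Let $\chi:\mathbf R^d\to[0,1]$ be continuous, equal to $0$ on $C$ and to $1$ outside a closed ball $C'$. Put $V=V_1^\chi$. Then $V\le V_0$ everywhere, so $PV\le rV+f$. The right side is bounded on $C'$ and equals $\lambda V$ outside it. Hence $V$ is a drift function. Also $V(\bar x)\le\Gamma V(x)$ for $|x-\bar x|\le1$, with $\Gamma$ a constant.

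Choose an integer $R$ such that an increment has length at most $R$ with probability at least $\sqrt\lambda$. For $x\notin C'$,

$$\lambda V(x)\ge PV(x)\ge\sqrt\lambda\,\min_{B(x,R)}V .$$

So $V$ can be reduced by the factor $\sqrt\lambda$ in a step of length at most $R$. Repeating this, we reach $C'$ from $x$ in at most $2\log V(x)/\log(1/\lambda)$ steps. It follows that $V$ tends to infinity at infinity.

On the polygonal path through these steps, $V\le\Gamma^RV(x)$. On a final segment from $C'$ to $0$, $V$ is bounded by a constant. Thus $V$ has wells of bounded depth, and Theorem 8 applies (or Proposition 2, if $d=1$). ∎

## 5. Chains which no change of variable stabilises.

We build a target containing a sequence of long ramps of very low density, along which the chain drifts away from the origin. Next to each ramp is a ball whose surface has still lower density. The exact chain almost never visits either. But in any coordinates, the sphere through a point of the ball must cross that surface (with at most one ball excepted). Roundoff can therefore carry the chain to the surface, and from there it steps onto the ramp.

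Write $x=(x_1,x')\in\mathbf R\times\mathbf R^{d-1}$ and $|x|_*=\max(|x_1|,|x'|)$, and let $e_1$ be the first basis vector. Let $u_0$ be the convolution of $|\cdot|_*$ with a smooth symmetric probability density supported in $B(0,1)$. Then $u_0\geq0$ is smooth, $|\nabla u_0|\le1$, and $u_0$ is within $1$ of $|\cdot|_*$. Also $u_0(x)=x_1$ on the cone $\mathcal K=\{x_1\ge|x'|+2\}$.

For a positive integer $m_k$, consider the *ramp* and the ball

$$S=\{x:\ |x'|\le\min(x_1,\ m_k^2,\ m_k^3-x_1)\},\qquad D=B(-3e_1,1).$$

Let $N$ be an open neighbourhood of $\partial S\cup\partial D$, lying within distance $1/4$ of that set, with $\operatorname{vol}N\le2^{-k-1}\operatorname{vol}B(0,1)$. Choose a smooth $f_k\ge0$ with

$$f_k=2(m_k^3-x_1)+10\ \text{ on }S,\qquad f_k=2m_k^3+20\ \text{ on }\partial D,\qquad f_k=0\ \text{ outside }S\cup N .$$

Given numbers $a_1\ge100$ and $a_{k+1}\ge a_k+m_k^3+100$, let $S_k,D_k,N_k$ be the translates of these sets by $a_ke_1$. Put $\mathcal N=\bigcup_kN_k$ and

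$$u(x)=u_0(x)+\sum_kf_k(x-a_ke_1),\qquad \pi\propto e^{-\beta u}.$$

On $S_k$, the function $u$ equals a constant minus $x_1$, and $u\ge u_0+10$. The values of $u$ on $\partial D_k$ exceed all its values on $S_k$. Let $P$ be the Gaussian random walk Metropolis kernel for $\pi$, and let $Z$ denote a standard normal increment.

**Proposition 10.** *There is $\beta$, depending only on $d$, such that $e^u$ is a drift function for $P$, for every choice of the $m_k$ and $a_k$. In particular, $P$ is geometrically ergodic.*

**Proof.** We claim that for $|x|\ge10$ there is a unit ball, with centre within distance $6$ of $x$, on which $u\le u(x)-1$ outside $\mathcal N$. There are three cases.

*If $x\in S_k$,* take the centre $x+2e_1$. A point $y\notin\mathcal N$ of this ball either lies in $S_k$, with $y_1\ge x_1+1$, or has $u(y)=u_0(y)\le u_0(x)+3\le u(x)-7$.

*If $x\notin S_k$ but $x$ is within distance $10$ of $S_k$,* write $x'=|x'|e$ with $|e|=1$, and take the centre $x+(-2,5e)$. Points $y$ of this ball have $x_1-3\le y_1\le x_1-1$ and $|y'|\ge|x'|+4$. The radius of the ramp is a 1-Lipschitz function of the first coordinate, so $y\notin S_k$. Both $x$ and $y$ lie in $\mathcal K$. So for $y\notin\mathcal N$ we have $u(y)=y_1\le u(x)-1$.

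*Otherwise,* take the centre $(1-4/|x|_*)x$. This ball meets no ramp, and on it $u_0\le|x|_*-2\le u(x)-1$.

This proves the claim. Since $\operatorname{vol}\mathcal N\le\frac12\operatorname{vol}B(0,1)$, the variable $\Delta=u(x+Z)-u(x)$ is at most $-1$ with probability at least some $c_0=c_0(d)>0$. Take $\beta=4/c_0$. For $V=e^u$ and all $x$,

$$PV(x)/V(x)-1=\mathbf E\big[(e^\Delta-1)\min(1,e^{-\beta\Delta})\big].$$

The integrand is at most $\Delta e^{-(\beta-1)\Delta}\le1/\beta$ when $\Delta>0$. It is nonpositive when $\Delta\le0$, and at most $-1/2$ when $\Delta\le-1$. Hence $PV\le(1+1/\beta)V$ everywhere, and $PV\le(1-c_0/4)V$ for $|x|\ge10$. Now apply Lemma 1(a) with $g$ the identity. ∎

Fix this $\beta$. We next describe the motion on a ramp. So long as its proposals stay in $S_k$, the chain is a random walk, which accepts an increment $Z$ with probability $\min(1,e^{\beta Z_1})$. Its mean step is $\mu e_1$, with $\mu>0$.

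Let $T_j$ be the displacement of this walk after $j$ steps, and $Z^{(j)}$ its $j$th proposed increment. By the Marcinkiewicz–Zygmund strong law, there is $R_0=R_0(d)$ such that, with probability at least $1/2$,

$$|T_j-j\mu e_1|+|Z^{(j+1)}|\le R_0+\tfrac14(j\mu)^{2/3}\qquad\text{for all }j\ge0. \tag{9}$$

Put

$$R=2R_0+3,\qquad E_k=B((a_k+R)e_1,1),\qquad n_k=\lfloor m_k^3/(2\mu)\rfloor .$$

Start the walk in $E_k$, and suppose (9) holds. Then its $j$th position and its next proposal lie within $\rho_j=1+R_0+\frac14(j\mu)^{2/3}$ of $(a_k+R+j\mu)e_1$. We have $2\rho_j\le R+j\mu$ for all $j$. We also have $\rho_j\le m_k^2/2$ for $j\le n_k$, provided $m_k$ exceeds a constant depending only on $d$. We take all $m_k$ sufficiently large in this sense. These bounds give:

**(R)** From any point of $E_k$, with probability at least $1/2$, the chain stays in $S_k$ for $n_k$ steps and finishes within $m_k^2$ of $(a_k+m_k^3/2)e_1$.

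The topology enters through the following lemma.

**Lemma 11.** *Let $\varphi$ be any change of variable, and let $\delta>0$. There are $c_1>0$ and an $h$ of precision $\delta$ with the following properties. The map $g$ sends each $D_k$ into itself and is the identity outside these balls. For all large $k$, the chain $P_g$ started anywhere in $D_k$ enters $E_k$, without previously leaving $D_k$, with probability at least $c_1$.*

**Proof.** The sets $\varphi(D_k)$ are disjoint, so $0\notin\varphi(D_k)$ for all large $k$. Fix such a $k$. For $x,z\in D_k$, call $x\to z$ a *move* if $|\varphi(z)-\varphi(x)|\le\delta|\varphi(x)|$. Put $L=\lceil4/\delta\rceil$.

We claim that from any interior point $x$ of $D_k$, we can reach $\partial D_k$ in at most $L$ moves. The complement of an embedded closed ball in $\mathbf R^d$, $d\ge2$, is connected (Hatcher, 2002, Proposition 2B.1). The complement of $\varphi(D_k)$ also contains $0$ and is unbounded, so it meets the sphere $\{|y|=|\varphi(x)|\}$. Follow a great circle from $\varphi(x)$ towards a point of this intersection, until it first leaves the open set $\varphi(\operatorname{int}D_k)$. The resulting arc lies in $\varphi(D_k)$, ends in $\varphi(\partial D_k)$, and has length at most $4|\varphi(x)|$. Dividing it into $L$ equal pieces proves the claim.

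Each set $\{x\in D_k:x\to z\}$ is a closed neighbourhood of $z$ in $D_k$. Choose finitely many $z$ for which these sets cover $D_k$. Let $Y$ be the finite set consisting of these points and the points on their routes to $\partial D_k$.

For $x\in D_k$, let $n(x)\le L+1$ be the least number of moves needed to reach $\partial D_k$ using only moves into $Y$. For $x$ in the interior, let $g(x)$ be the first $z\in Y$, in a fixed enumeration, with $x\to z$ and $n(z)=n(x)-1$. Do this for all large $k$, and let $g$ be the identity elsewhere. Then $h=\varphi\circ g\circ\varphi^{-1}$ is measurable and has precision $\delta$.

From any $x\in D_k$, the proposal falls in $E_k$ with probability at least some $c=c(d)>0$. If it is accepted, the chain has entered $E_k$. If it is rejected, the chain moves to $g(x)$, which reduces $n$ by one. When $n(x)=0$ it is always accepted, since $u$ is larger on $\partial D_k$ than on $S_k$. Induction on $n(x)$ gives the result with $c_1=c^{L+2}$. ∎

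Two different choices of the parameters now give

**Theorem 12.** *Let $d\ge2$.*

*(a) There is a smooth positive density on $\mathbf R^d$ whose Gaussian random walk Metropolis algorithm is geometrically ergodic and has the following property. For every change of variable and every $\delta>0$, there is an $h$ of precision $\delta$ for which $P_g$ has no stationary distribution.*

*(b) Let $\gamma(t)\to\infty$ as $t\to\infty$. There is a smooth positive density with $|\nabla\log\pi(x)|\le\gamma(|x|)$ for large $|x|$, whose Gaussian random walk Metropolis algorithm is geometrically ergodic but is stabilised by no change of variable.*

**Proof.** In both parts, geometric ergodicity comes from Proposition 10, and $h$ comes from Lemma 11. Since $g$ is the identity on the ramps, (R) holds for $P_g$.

(a) We choose $m_k$ after $a_k$. On the ball of radius $1/2$ concentric with $D_k$, we have $u=u_0$. So for $x\in B(0,1)$, the probability $P_g(x,D_k)$ is at least some $p_k>0$ depending only on $a_k$ and $d$. Choose $m_k$ so large that $p_kn_k\ge k$.

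Let $\tau$ be the return time of $P_g$ to $B(0,1)$. By Lemma 11 and (R), for $x\in B(0,1)$ and all large $k$,

$$\mathbf E_x\tau\ge\tfrac12\,p_k\,c_1\,n_k\ge\tfrac12c_1k .$$

Hence $\mathbf E_x\tau=\infty$. A stationary distribution $\tilde\pi$ would give positive mass to $B(0,1)$, by (5). This contradicts Kac's inequality $\int_{B(0,1)}\mathbf E_x\tau\,\tilde\pi(dx)\le1$.

(b) This time we first fix a sequence $m_k\to\infty$, and with it the $f_k$. We then choose $a_k$ increasing so fast that the balls $H_k=B(a_ke_1,2m_k^3)$ are disjoint and lie in $\mathcal K$, and that

$$\gamma(|x|)\ge\beta\,(1+\sup|\nabla f_k|)\qquad\text{on }H_k .$$

Outside these balls $|\nabla\log\pi|\le\beta$, so the gradient bound holds.

We show that, after travelling along the ramp, the chain can return to $D_k$ with probability at least $e^{-O(m_k^2)}$. Write $m=m_k$, and measure positions from $a_ke_1$. Consider a step of length at most $5$ which ends outside $\mathcal N$ and does not enter a ramp from outside it. Such a step increases $u$ by at most $5$. This gives a constant $c_2=c_2(d)\in(0,1)$ with the following property. If a unit ball lies within distance $5$ of the current state in $H_k$, and either the state is in $S_k$ or the ball misses $S_k$, then the Metropolis step lands in that ball with probability at least $c_2$.

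Start from the endpoint $x$ given by (R), and write $x'=|x'|e$ with $|e|=1$. The return has three parts.

1. The chain visits in turn the unit balls centred at $x+3j(0,e)$, for $j=1,\dots,m^2$. Here the ramp is the cylinder of radius $m^2$, and the distance from its axis increases from each ball to the next. So this has probability at least $c_2^{m^2}$. At the end, the distance from the axis is between $3m^2-1$ and $4m^2+1$.

2. In this region $u$ equals $x_1$ plus a constant, so the chain follows the mirror image of the walk in (9). With probability at least $1/2$, after $n_k$ steps it is at a point with $|x_1|\le2m^2$ and $2m^2\le|x'|\le5m^2$.

3. Take the path which runs parallel to $e_1$ to the hyperplane $x_1=-3$, and then straight to the centre of $D_k$. It has length at most $8m^2$, and stays at distance at least $3$ from $S_k$. The chain follows unit balls centred along this path, at spacing at most $1$, until it first lands in $D_k$. This has probability at least $c_2^{9m^2}$.

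Combine these with Lemma 11 and (R). For large $k$, from any point of $D_k$, the chain $P_g$ makes a circuit back to $D_k$, lasting at least $n_k$ steps and staying in $H_k$, with probability at least

$$\theta_k=\tfrac14\,c_1\,c_2^{10m_k^2}.$$

Suppose $P_g$ were geometrically ergodic, and take $V,\lambda,C$ from (F2). The set $C$ is bounded, because $|g(x)-x|\le2$. The stationary distribution charges every $D_k$, so $V(x)<\infty$ at some $x\in D_k$. For large $k$, the ball $H_k$ misses $C$. Writing $\tau_C$ for the hitting time of $C$, and repeating the circuit $j$ times, we get from (1) that

$$V(x)\ge\mathbf E_x\lambda^{-\tau_C}\ge(\theta_k\lambda^{-n_k})^j\qquad\text{for every }j .$$

But $n_k$ is of order $m_k^3$, so $\theta_k\lambda^{-n_k}>1$ for large $k$. This is a contradiction. ∎

Theorems 9 and 12(b) together identify the threshold.

**Corollary 13.** *Let $d\ge2$, and let $\gamma$ be positive and nondecreasing. Consider the geometrically ergodic Gaussian random walk Metropolis algorithms whose targets are smooth and satisfy $|\nabla\log\pi(x)|=O(\gamma(|x|))$. Every one of them is stabilised by some change of variable if and only if $\gamma$ is bounded.*

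Theorem 6 applies to the chains of Theorem 12, so idempotence cannot be dropped from it.

**Remark.** The obstruction belongs to the normwise bound (3), which allows a large coordinate to contaminate a small one. Suppose instead that $|h(y)_i-y_i|\le\delta|y_i|$ for each $i$. Then the exponential substitution of Breyer et al. extends to every kernel (5) with a drift function $V$. Take a smooth $w$ uniformly close to $\log V$. Put $\psi(x)=\rho(|x|)x$, with $\rho$ smooth, nondecreasing and constant near $0$, and with $\rho(|x|)\ge1+|\nabla w(x)|$. Then $w\circ\psi^{-1}$ is 1-Lipschitz. Exponentiating each coordinate of $\psi$ gives variables in which roundoff changes $w$ by only $O(\delta)$, and the proof of Lemma 1 applies.

## 6. Examples.

**Example 1.** For a standard normal target, $V(x)=e^{|x|^2/4}$ is a drift function for the Gaussian random walk Metropolis algorithm (Jarner and Hansen, 2000, Theorems 4.1 and 4.3). Take $\varphi(x)=x\,e^{|x|^2/4}$. At $y=\varphi(x)$,

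$$|y|\,\big|\nabla\log(V\circ\varphi^{-1})(y)\big|=\frac{|x|^2}{2+|x|^2}\le1 .$$

So by Lemma 1(b), this explicit map stabilises the algorithm. For $d=1$ this is, up to scaling, the non-robust chain considered by Breyer et al.

**Example 2.** More generally, let $\pi$ be positive and continuously differentiable, with $(x/|x|)\cdot\nabla\log\pi(x)\to-\infty$. If the Gaussian random walk Metropolis algorithm is geometrically ergodic, then a multiple of $\pi^{-1/2}$ is a drift function (Jarner and Hansen, 2000, Theorem 4.1). Outside a ball, this function increases to infinity along rays, so its wells have bounded depth. By Theorem 8, the algorithm is stabilised by a diffeomorphism. Thus a large gradient does no harm in itself. What Theorem 12 exploits is the freedom which a large gradient gives to build deep, closed wells.
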